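# The limits of localized epidemic detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hotspot aggregator of Meirom et al. detects an epidemic from very noisy reports by counting nodes whose neighbors all report. We ask how much better any algorithm of this kind can do. Each of $N$ nodes computes a message from its neighborhood by a common rule, and a referee applies an arbitrary test to the histogram of messages. Reports are independent given the infected set. Healthy nodes report with probability $p\le1/2$, and the $k$ infected nodes with probability $p+q$, where $q$ is polynomially small.

Consider a bounded-degree network whose neighborhoods are nearly all isomorphic, with neighborhoods of $N^{o(1)}$ nodes and messages of $(1-\delta)\log_2N$ bits. We prove that every test fails when
$$\max_{j\ge2}\ \frac{kq^j}{\max\{1,\sqrt{Np^j}\}}$$
is polynomially small. When this quantity diverges, a hotspot count succeeds, provided that false reports are at least as frequent as true ones and that the infected fraction and the number of seeds per infected node are small.

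The message length is sharp. On the two-dimensional torus, for constant $p$ and compact outbreaks, the required value of $kq^2$ drops from $N^{1/2+o(1)}$ to $N^{o(1)}$ as the entropy of a transmitted neighborhood crosses $\log_2N$ bits. In the same setting we find the detection boundary for neighborhoods of polynomial size. There the transition occurs when neighborhood size times alphabet size crosses $N$.

## 1 Introduction

When single diagnoses are nearly worthless, how much of the evidence for an epidemic can be collected locally? A device may see which of its contacts behave strangely, while nobody holds a map of all the reports.

Meirom et al. (2014) showed that such local information can be enough. Their algorithm counts reporting nodes whose $K$ nearest neighbors also report. They take $K$ constant for small infections and $K=\Theta(\log N)$ in the noisiest regime, and give sufficient conditions for success.

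Counting hotspots discards a great deal. A node could describe the exact pattern of reports around it, or attach random names to its neighbors so that overlapping descriptions can be matched. The referee could use the full likelihood ratio of what it receives.

We show that, on homogeneous networks with polynomially weak signals and neighborhoods of subpolynomial size, none of this improves the detection exponent until messages reach $\log_2N$ bits. Up to that point a suitably tuned hotspot count is optimal. On the grid, slightly longer messages detect a compact outbreak with the same exponent as the complete map.

The difficulty is that the histogram is a sum of dependent vectors in up to $N^{1-\delta}$ dimensions. We do not approximate its law. We prove instead that the effect of one node on this law is determined, up to error $N^{-4}$, by a bounded multiple of the node's neighborhood radius. We can then move each node, together with its surroundings, to a random location.

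## 2 Problem definition, related work and contributions

### 2.1 The Basic Model

Let $G=(V,E)$ have $N$ nodes and maximum degree at most a constant $d$. Edges may carry labels, such as compass directions, which isomorphisms must preserve. Let $Y_v\in\{0,1\}$ indicate whether $v$ reports. We distinguish two scenarios.

- *An epidemic* ($P_1$). A set $S$ of $k=\alpha N$ nodes is infected. Reports are independent, with probability $p+q$ on $S$ and $p$ elsewhere.
- *Uniform reporting* ($P_0$). Reports are independent with probability $\bar p=p+\alpha q$, so that the expected totals agree.

Throughout, $\delta>0$ is an arbitrary fixed constant, $0<p\le1/2$, and $0<q\le N^{-\delta}$. The noise ratio is $f=p/(\alpha q)$. Meirom et al. define the false reports as a random set whose size is proportional to the number of true reports, and compute with independent reports. We use the independent version.

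The set $S$ is arbitrary. The main example is a susceptible-infected (SI) epidemic, started from any seeds and observed at size $k$. Our algorithms know $G,p,q,k$ but not $S$. Our converses hold uniformly in $S$, even if $S$ is known, so by convexity they hold for any random $S$ of size $k$.

A test is *reliable* if the sum of its two error probabilities tends to $0$, and *powerless* if that sum is at least $1-o(1)$.

### 2.2 Prior Work

Milling et al. (2013, 2015) and Meirom et al. (2014, 2018) give algorithms and sufficient conditions for separating an epidemic from a random illness. Khim and Loh (2018) relate the number of infected edges to the first-order term of a likelihood expansion. With the full map available, scan tests for clusters are analyzed by Arias-Castro, Candès and Durand (2011). We know of no earlier converse for all tests based on anonymous local neighborhoods.

The closest converses concern histograms of *independent* observations, which is the case where each node sees only itself. Chen and Wang (2018) find error exponents for anonymous detection. Tang and Polyanskiy (2023) and Han and Niles-Weed (2024) compare shuffled independent observations with i.i.d. ones. These results do not cover overlapping neighborhoods, from which the referee may be able to rebuild the map.

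Rebuilding the map is the shotgun assembly problem of Mossel and Ross (2019). Ding and Liu (2022) found its sharp threshold for uniformly labeled lattices, and Gaudio, Guan and Jin (2026) study nonuniform labels. For $p=1/2$, the threshold in our Theorem 3 is that of Ding and Liu, and our algorithm above it uses their idea that unique windows percolate. Below the threshold, they show that exact reconstruction fails. This leaves open whether the histogram reveals a large anomalous region, which is the question our converse answers.

Our proof borrows two further ideas. Ding and Liu exploit the small number of possible histograms. That slow entropy growth makes a sum almost invariant under translation is familiar from random walks on groups (Kaimanovich and Vershik, 1983). The local resampling is in the spirit of Stein's method; see Barbour and Xia (2018) for total variation bounds under local dependence.

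### 2.3 Our Contributions

- **Converse.** On homogeneous networks, we bound the power of every test that uses short anonymous messages from neighborhoods of size $N^{o(1)}$ (Theorem 1).
- **Optimality.** When $f\ge1$ and the infected fraction and seed fraction are small, a hotspot count matches this bound up to a factor $N^{o(1)}$. This identifies the best hotspot size (Theorem 2).
- **Sharpness.** On the grid, with constant $p$ and a compact outbreak, we locate the message length at which the converse ends (Theorem 3). We also determine what neighborhoods of polynomial size can achieve (Theorem 4).

## 3 The Algorithms: Local Aggregators

Give each node an independent uniform variable $U_v\in[0,1]$, and call $X_v=(Y_v,U_v)$ its *mark*. Let $B(v,r)$ be the ball of radius $r$ around $v$, and let $L_r=\max_v|B(v,r)|$.

**Definition 1.** An *aggregator* of radius $r\ge1$ assigns to each node $v$ a message $m_v$ from a finite alphabet $\mathcal M$. The message depends only on the isomorphism class of the rooted, marked ball $B(v,r)$. The referee sees the histogram
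$$Z=\sum_v e_{m_v}\in\mathbb Z^{\mathcal M}.$$
We write $L=L_r$. The aggregator is *short* if some $\mathcal C\subseteq\mathcal M$ satisfies $|\mathcal C|\le N^{1-\delta}$ and $P_0(m_v\notin\mathcal C)\le N^{-\delta}$ for every $v$.

Messages of $(1-\delta)\log_2N$ bits are short, and rare messages may have any length. Both hotspot indicators of Meirom et al. give one-bit aggregators, when ties between neighbors are broken at random or by edge labels.

**Definition 2.** The network is *homogeneous at scale $r$* if, for every fixed multiple $R$ of $r$, all but $N^{o(1)}$ nodes have isomorphic rooted $R$-balls. For a given $R$, we call these nodes *ordinary*.

Vertex-transitive graphs are homogeneous at every scale. A random $d$-regular graph is homogeneous with high probability when $r=o(\log N)$, since the expected number of $R$-balls containing a cycle is $d^{O(R)}$.

We use a version of the hotspot count that needs no tie-breaking.

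> **Algorithm 1: The symmetric hotspot aggregator**
>
> **Input:** A hotspot size $j$ and a threshold $T$.
>
> 1. Each node sends the number of connected $j$-sets that contain it and consist entirely of reporting nodes.
> 2. The referee divides the sum of the messages by $j$, obtaining $H$.
> 3. Return *epidemic* if $H>T$, and *uniform reporting* otherwise.

## 4 Main Results: Converse & Optimality

Define
$$\Lambda=\max_{j\ge2}\ \frac{kq^j}{\max\{1,\sqrt{Np^j}\}}.$$

**Theorem 1.** *Let $G$ be homogeneous at scale $r$, with $L=N^{o(1)}$. For every short aggregator of radius $r$ and every $S$, the total variation distance between the laws of $Z$ under $P_0$ and $P_1$ is at most*
$$N^{o(1)}\big(\Lambda+N^{-\delta}\big).$$
*In particular, if $\Lambda\le N^{-\delta}$, every test based on $Z$ is powerless.*

**Theorem 2.** *There is $c=c(d,\delta)>0$ such that the following holds. Let $G$ be homogeneous at scale $1$, and let $f\ge1$ and $k\le cN$. Suppose $S$ has at most $ck$ connected components, as it does for an SI epidemic with at most $ck$ seeds. If $\Lambda\to\infty$, the maximizing $j$ is at most $1/\delta$. With this $j$ and a suitable $T$, Algorithm 1 has error $O(1/\Lambda)$.*

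**Applying Theorems 1 and 2.** Write $p=N^{-\beta}$. The logarithm of the $j$th term of $\Lambda$ is concave and piecewise linear in $j$, with its break at $1/\beta$. Pairs are therefore optimal whenever $q^2\le p$. Otherwise the best size is $\lfloor1/\beta\rfloor$ or $\lceil1/\beta\rceil$, subject to $j\ge2$.

For small infections, Theorem 5 of Meirom et al. (2014) corresponds to $j=K+1=\lceil1/\beta\rceil$. This choice can be improved. For $k=N^{0.55}$, $q=N^{-0.2}$ and $p=N^{-0.4}$, their condition fails, while pairs give $\Lambda=N^{0.05}$.

For constant $p$, we have $\Lambda=\Theta(kq^2/\sqrt N)$. Even when $k=\Theta(N)$, every aggregator covered by Theorem 1 fails for $q\le N^{-1/4-\delta}$. With independent reports, the range $q=\omega(1/N)$ stated in their Corollary 4 is therefore not attainable.

**The locality lemma.** A *profile* is a vector $a\in[p,p+q]^V$ of reporting probabilities. Let $\mu_a$ be the resulting law of $Z$. For signed measures on $\mathbb Z^{\mathcal M}$, write $\|\cdot\|$ for the $\ell^1$ norm, $*$ for convolution, and $[g]$ for the unit mass at $g$. Put
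$$s_v=\frac{Y_v-a_v}{a_v(1-a_v)},\qquad s_A=\prod_{v\in A}s_v,\qquad b_A=\prod_{v\in A}b_v .$$
The likelihood ratio of $a+b$ to $a$ is $\prod_v(1+b_vs_v)$. Writing $\partial_A$ for the derivative in the coordinates $(a_v)_{v\in A}$, we get
$$\mu_{a+b}=\sum_{A\subseteq V}b_A\,\partial_A\mu_a,\qquad \partial_A\mu_a=\mathbb E_a\big(s_A[Z]\big).\tag{4.1}$$
The $s_A$ are orthogonal, $\mathbb E_a|s_v|=2$, and $\mathbb E_as_v^2\le4/p$ for large $N$. Hence, for coefficients $c_A$ indexed by sets of size $j$,
$$\Big\|\sum_Ac_A\partial_A\mu_a\Big\|\le 2^j\min\Big\{\sum_A|c_A|,\ p^{-j/2}\Big(\sum_Ac_A^2\Big)^{1/2}\Big\}.\tag{4.2}$$

Both of our converses rest on the following lemma, proved in Appendix A.

**Lemma 1.** *Let $G$ be homogeneous at scale $r$. Suppose there are a constant $\kappa>0$ and a set $\mathcal C\subseteq\mathcal M$ such that, for every fixed multiple $R$ of $r$:*

1. *$L_R\le LN^{o(1)}$ and $L|\mathcal C|\le N^{1-\kappa+o(1)}$.*
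2. *Under $P_0$, each $R$-ball contains a node with a message outside $\mathcal C$ with probability at most $N^{-\kappa+o(1)}$.*
3. *Under every profile, the law of the reports in each $R$-ball is within $N^{-\kappa+o(1)}$ of its $P_0$ law in total variation.*

*Set $R=4r\lceil10/\kappa\rceil$. Let $x,z$ be ordinary nodes whose rooted $R$-balls are related by an isomorphism that preserves the profile $a$. Then, for large $N$,*
$$\|\partial_x\mu_a-\partial_z\mu_a\|\le N^{-4}.$$

Under condition 1, we can greedily choose $N^{1-o(1)}/L$ ordinary nodes whose $R$-balls are disjoint from one another and from any two given $R$-balls. Indeed, each ball rules out at most $L_{2R}$ centers.

**Proof of Theorem 1.** We have $L_R\le L^{R/r}=N^{o(1)}$. The reports in an $R$-ball under two profiles can be coupled to agree except with probability $L_Rq$. So Lemma 1 applies with $\kappa=\delta$.

Fix a profile $a$ and ordinary nodes $x,x'$. Choose a set $I$ of $M=N^{1-o(1)}$ ordinary nodes whose $R$-balls are disjoint and avoid those of $x$ and $x'$.

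For $z\in I$, obtain $a^z$ from $a$ by copying the values on $B(x,R)$ onto $B(z,R)$ along a rooted isomorphism. Then $b^z=a^z-a$ is supported on $B(z,R)$, with entries of magnitude at most $q$. By (4.1),
$$\partial_x\mu_{a^z}=\partial_x\mu_a+\sum_{\emptyset\ne A\subseteq B(z,R)}b^z_A\,\partial_{A\cup\{x\}}\mu_a,$$
$$\partial_z\mu_{a^z}=\partial_z\mu_a+\sum_{\emptyset\ne A\subseteq B(z,R)\setminus\{z\}}b^z_A\,\partial_{A\cup\{z\}}\mu_a .$$
By Lemma 1, the left sides differ by at most $N^{-4}$.

Average over $z\in I$. In each averaged sum, the derivatives of order $j$ are indexed by at most $ML_R^{j-1}$ distinct sets, with coefficients of magnitude at most $q^{j-1}/M$. By (4.2),
$$kq\Big\|\partial_x\mu_a-\frac1M\sum_{z\in I}\partial_z\mu_a\Big\|\le N^{-3}+2\sum_{j\ge2}(2L_R)^j\,kq^j\min\{1,(Mp^j)^{-1/2}\}.$$
The terms with $j\le3/\delta$ total at most $N^{o(1)}\Lambda$. The others total at most $N^{-1}$, since $2L_Rq\le N^{-\delta+o(1)}$. The same bound holds for $x'$, so
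$$kq\,\|\partial_x\mu_a-\partial_{x'}\mu_a\|\le N^{o(1)}(\Lambda+N^{-1}).\tag{4.3}$$

Now let $\sigma_v=\mathbf 1_S(v)-\alpha$, so that $\sum_v\sigma_v=0$ and $\sum_v|\sigma_v|\le2k$. The profiles $a(\tau)=\bar p+\tau q\sigma$, $0\le\tau\le1$, join $P_0$ to $P_1$. For any ordinary $x'$,
$$\frac{d}{d\tau}\mu_{a(\tau)}=q\sum_x\sigma_x\big(\partial_x\mu_{a(\tau)}-\partial_{x'}\mu_{a(\tau)}\big).$$
Bound the terms with ordinary $x$ by (4.3). Each of the $N^{o(1)}$ other terms has norm at most $4q$. Integrating over $\tau$ proves the theorem. ∎

**Proof of Theorem 2.** The maximizing $j$ satisfies $1\le\Lambda\le N^{1-\delta j}$, so $j\le1/\delta$. Let $\mathcal A$ be the family of connected $j$-sets. Each node lies in $O(1)$ of them, and all but $N^{o(1)}$ nodes lie in the same number. With $\sigma$ as above,
$$g:=\mathbb E_1H-\mathbb E_0H=\sum_{i=1}^j\bar p^{\,j-i}q^i\gamma_i,\qquad \gamma_i=\sum_{A\in\mathcal A}\ \sum_{A'\subseteq A,\,|A'|=i}\ \prod_{v\in A'}\sigma_v .$$
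Since $\sum_v\sigma_v=0$, we have $|\gamma_1|\le N^{o(1)}$.

For small $c$, at least $k/2$ infected nodes lie in components of size at least $j$. Thus at least $k/(2j)$ members of $\mathcal A$ lie in $S$. For $i\ge2$, the terms of $\gamma_i$ fall into three groups:

- Those with $A'\subseteq S$ total at least $2^{-j}k/(2j)$.
- There are $O(k)$ in which $A'$ meets both $S$ and its complement, each of magnitude at most $\alpha$.
- There are $O(N)$ in which $A'$ avoids $S$, each of magnitude at most $\alpha^2$.

For small $c$ this gives $\gamma_i\ge c'k$ with a constant $c'>0$. Therefore $g\ge c'kq^j-o(1)$.

Each indicator in $H$ is independent of all but $O(1)$ others, so $\operatorname{Var}H=O(\mathbb EH)$ in both scenarios. Since $f\ge1$, we have $\bar p\le2p$ and $\mathbb E_0H=O(Np^j)$. Take $T=\mathbb E_0H+c'kq^j/4$. By Chebyshev's inequality, both errors are
$$O\Big(\frac{Np^j}{(kq^j)^2}+\frac1{kq^j}\Big)=O(1/\Lambda).\qquad∎$$

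### Long Messages

For the rest of this section, $G$ is the torus $\mathbb Z_n^2$ with compass directions, $N=n^2$, and $p$ is constant. Here
$$\chi^2(P_1\|P_0)\le e^{O(kq^2)}-1,\tag{4.4}$$
so even the full map is useless when $kq^2\to0$.

Call $S$ *compact* if $k\le N/2$ and $S$ contains a square of at least $c_0k$ nodes, for a known constant $c_0>0$. By the shape theorem (Cox and Durrett, 1981), the SI cluster on $\mathbb Z^2$ at large time $t$ almost surely lies between two centered squares with sides proportional to $t$. Applying this before the cluster wraps around the torus shows that a single-seed epidemic with $k\to\infty$ and $k\le N/2$ is compact with high probability.

Let $h(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 3.** *Let each node $v$ send the array of reports on $v+[0,w)^2$, where $K=w^2=N^{o(1)}$.*

*(a) If $Kh(p)\le(1-\delta)\log N$ and $kq^2\le N^{1/2-\delta}$, every test is powerless.*

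*(b) If $Kh(p)\ge(1+\delta)\log N$, $S$ is compact, and $kq^2\ge N^\delta$, there is a reliable test.*

The logarithmic neighborhood size proposed by Meirom et al. is thus the critical scale, with constant $1/h(p)$. Taking $p=1/2$ shows that Theorem 1 becomes false for messages of $(1+\delta)\log_2N$ bits.

### Large Neighborhoods

Let $D=|\mathcal M|$ and
$$\Lambda_L=q^2\max\Big\{k\sqrt{L/N},\ \min(k,L)\Big\}.$$

**Theorem 4.** *On the torus with constant $p$, let $N^\delta\le L\le N^{1-\delta}$.*

*(a) If $DL\le N^{1-\delta}$ and $\Lambda_L\le N^{-\delta}$, every test is powerless, for every aggregator.*

*(b) If $S$ is compact and $\Lambda_L\ge N^\delta$, some one-bit aggregator has a reliable test.*

*(c) If $S$ is compact, $DL\ge N^{1+\delta}$ and $kq^2\ge N^\delta$, some aggregator has a reliable test.*

For compact outbreaks, the detection exponent therefore stays the same as messages grow from one bit to almost $\log_2(N/L)$ bits. Just beyond that length, it equals the exponent for the full map. Theorems 3 and 4 are proved in Appendix B.

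## 5 Conclusions

Under the assumptions of Theorems 1 and 2, tuning the hotspot size gives all the improvement in exponent that short anonymous messages allow. Doing better requires larger neighborhoods or longer messages. On the grid, with constant noise and compact outbreaks, we have determined what each of these achieves.

Our bounds leave factors $N^{o(1)}$ undetermined. They do not cover heterogeneous networks such as Erdős–Rényi graphs, where the shape of a neighborhood partly identifies its center.

## Appendix A: The locality lemma

Assume the hypotheses of Lemma 1 and fix a profile $a$. Set $t=\lceil10/\kappa\rceil$, $J=2t$ and $R=2rJ$. All estimates are uniform in $a$. We first show that many distant balls conceal one local change. We then show that repeating this multiplies the error bounds.

Fix a *level* $1\le j<J$. For an ordinary node $z$, call $B(z,2rj)$ its *core*, and the rest of $B(z,2r(j+1))$ its *collar*. Define
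$$W_z=\sum_{v\in B(z,2rj+r)}e_{m_v}.$$
This vector depends only on the marks in the core and collar. The core affects $Z$ only through $W_z$. Let $W'_z$ be its value after resampling the core, and put $\Delta_z=W_z-W'_z$.

**Lemma 2.** *Let $I$ be a set of $M=N^{1-o(1)}/L$ ordinary nodes with disjoint $R$-balls. Let $\nu$ be the conditional law of $W=\sum_{z\in I}W_z$ given the marks in the collars. Let $\Delta$ be independent of $\nu$ and distributed as $\Delta_x$ for some ordinary $x$. Then*
$$\mathbb E\|([\Delta]-[0])*\nu\|\le N^{-\kappa/2+o(1)}.$$

**Proof.** Call $W_z$ *rare* if it includes a message outside $\mathcal C$. By conditions 2 and 3, this has probability at most $N^{-\kappa+o(1)}$. Let $\Theta_z$ record the collar marks, whether $W_z$ is rare, and its value if it is. Write $\Theta=(\Theta_z)_{z\in I}$.

Given $\Theta$, the $W_z$ are independent, and $W$ has at most $(N+1)^{|\mathcal C|}$ possible values. Mutual information is superadditive over independent inputs, so
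$$\sum_{z\in I}\mathrm I(W_z;W\mid\Theta)\le\operatorname{Ent}(W\mid\Theta)\le|\mathcal C|\log(N+1).$$
By condition 1, some $z\in I$ has $\mathrm I(W_z;W\mid\Theta)\le N^{-\kappa+o(1)}$. Fix this $z$.

Let $\lambda$ be the conditional law of $W-W_z$ given $\Theta$. It depends only on the other balls, so it is independent of $(W_z,W_z')$. Pinsker's inequality gives
$$\mathbb E\big\|[W_z]*\lambda-\operatorname{Law}(W\mid\Theta)\big\|\le N^{-\kappa/2+o(1)}.$$
The same holds after resampling the core of $z$. Unless $W_z$ or $W_z'$ is rare, this resampling leaves $\Theta$ unchanged. Put $\psi(g)=\mathbb E\|([g]-[0])*\lambda\|$. The triangle inequality yields
$$\mathbb E\psi(\Delta_z)\le N^{-\kappa/2+o(1)}.$$

Under $P_0$, the vectors $\Delta_x$ and $\Delta_z$ have the same law. By condition 3, their laws under $a$ are within $N^{-\kappa+o(1)}$. Since $\psi\le2$, the last bound also holds for $\mathbb E\psi(\Delta)$.

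Finally, $\nu$ is the conditional expectation of $\operatorname{Law}(W_z\mid\Theta)*\lambda$ given the collars. Averaging, and convolving with a probability measure, do not increase the norm. Hence $\mathbb E\|([g]-[0])*\nu\|\le\psi(g)$ for every $g$. ∎

**Proof of Lemma 1.** Put $B_j=B(x,2rj)$. Draw marks $X^0$ according to $a$. For $0\le j<J$, obtain $X^{j+1}$ from $X^j$ by replacing the marks on $B_j$ with a fresh sample $\xi^j$. Every $X^j$ has the same law. Define
$$\Delta^{j}=Z(X^j)-Z(X^{j+1}),\qquad F_0=s_x(X^0)\,[0],\qquad F_{j+1}=F_j*([\Delta^{j}]-[0]).$$

*A local expansion.* The vector $\Delta^j$ involves only marks in $B_{j+1}$. So $F_j$ is a function of $X^0|_{B_j}$ and $\xi^0,\dots,\xi^{j-1}$, and is independent of $X^{j+1}$. Substituting
$$[Z(X^j)]=[Z(X^{j+1})]+([\Delta^j]-[0])*[Z(X^{j+1})]$$
therefore gives
$$\mathbb E\big(F_j*[Z(X^j)]\big)=(\mathbb EF_j)*\mu_a+\mathbb E\big(F_{j+1}*[Z(X^{j+1})]\big).$$
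For $j=0$, the left side is $\partial_x\mu_a$. Iterating,
$$\partial_x\mu_a=\Big(\sum_{j<J}\mathbb EF_j\Big)*\mu_a+\mathbb E\big(F_J*[Z(X^J)]\big).\tag{A.1}$$
The sum in parentheses depends only on the rooted ball $B(x,R)$ and the profile on it. The first term is thus identical for the two nodes in the lemma. It remains to bound the second.

*The remainder.* For each odd $j<J$, choose a set $I_j$ of $N^{1-o(1)}/L$ ordinary nodes. Choose them so that all the $R$-balls, over all these sets, are disjoint and avoid $B(x,R)$. Give the nodes of $I_j$ cores and collars of level $j$, and let $\nu_j$ be the conditional law in Lemma 2.

Condition on all the samples $\xi^j$ and on all marks of $X^0$ outside these cores. This fixes $F_J$. The conditional law of $Z(X^J)$ is a translate of $\nu_1*\nu_3*\dots*\nu_{J-1}$. Pair each odd factor of $F_J$ with its own $\nu_j$, and bound each even factor by $2$:
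$$\big\|\mathbb E\big(F_J*[Z(X^J)]\big)\big\|\le2^t\,\mathbb E\Big(|s_x(X^0)|\prod_{j\text{ odd}}\|([\Delta^j]-[0])*\nu_j\|\Big).$$

For odd $j$, the vector $\Delta^j$ depends only on $\xi^{j-1}$, $\xi^j$, and the marks of $X^0$ in $B_{j+1}\setminus B_{j-1}$. These collections of variables are disjoint for different odd $j$, and none includes $X_x^0$. Consequently $s_x(X^0)$, the odd-indexed $\Delta^j$, and the $\nu_j$ are mutually independent.

Each $\Delta^j$ has the law of $\Delta_x$ at level $j$. By Lemma 2, the remainder in (A.1) has norm at most
$$2^{t+1}N^{-t\kappa/2+o(1)}\le N^{-5+o(1)}.$$
Subtracting (A.1) for the two nodes completes the proof. ∎

## Appendix B: Proofs for the grid

### B.1 Proof of Theorem 3

**Part (a).** Let $\mathcal C$ consist of the arrays whose probability under i.i.d. Bernoulli$(p)$ reports is at least $N^{-1+\delta/2}$. Then $|\mathcal C|\le N^{1-\delta/2}$.

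Under $P_0$, minus the logarithm of this probability is a sum of $K=O(\log N)$ bounded independent variables, with mean $Kh(p)+o(1)$. Hoeffding's inequality gives $P_0(m_v\notin\mathcal C)\le N^{-\Omega(1)}$. Apply Theorem 1 with a smaller $\delta$, using $\Lambda=O(kq^2/\sqrt N)$.

**Part (b).** Crop the arrays so that $w$ is the least integer satisfying the hypothesis. Then $K=\Theta(\log N)$.

The *tag* of $v$ is the array on $v+[0,w-1)^2$. A node is *bad* if another node, called a *twin*, has the same tag. Otherwise it is *good*. The *box* of $v$ is $v+[-\rho,\rho]^2$, where $\rho=\lceil\log N\rceil$. A node is *clear* if its box has no bad node.

*Step 1: Bad nodes are sparse.* There is $c>0$ such that, for every profile, every fixed $t$, and any $t$ nodes in one box with disjoint tag squares,
$$\Pr(\text{all are bad})\le N^{-ct+o(1)}.\tag{B.1}$$
To prove this, consider the concentric square of radius $3\rho$. At least $t/2$ of the nodes have a twin outside it, or at least $t/2$ have a twin inside it.

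For the first case, Hoeffding's inequality shows that, except with probability $N^{-\Omega(1)}$, a tag takes a value whose Bernoulli$(p)$ probability is at most $N^{-1-\delta/2}$. Changing the profile alters the probability of any value by a factor $1+o(1)$. Condition on all reports outside the $t$ tag squares. The $t$ tags are then independent, and each matches a distant tag with probability at most $N^{-\Omega(1)}+2N^{-\delta/2}$.

For the second case, there are $N^{o(1)}$ choices of twins. Each choice forces at least $t(w-1)^2/2$ reports into classes of size at least two, within which the reports must agree. This has probability at most $\theta^{t(w-1)^2/4}$, where $\theta=\max(1-p,3/4)$. This proves (B.1).

*Step 2: Assembly.* Take $t$ large in (B.1). With high probability, the bad nodes of every box lie in at most $2tw=o(\rho)$ rows and as many columns. The remaining rows and columns of a box form a connected set, and these sets intersect for boxes with adjacent centers. So one component of good nodes has size $(1-o(1))N$ and contains the box of every clear node.

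The message of $v$ shows the tags of $v$ and of its neighbors in the two positive directions. By linking the tags that occur exactly once, the referee recovers this component and its reports up to translation. The clear nodes are those whose boxes lie in the component.

Let $Q$ range over the $N$ squares of side $\lfloor\sqrt{c_0k}\rfloor$, and let $T_Q$ count the clear reporting nodes in $Q$. The referee can compute the maximum and the average of the $T_Q$.

*Step 3: The omitted nodes do not hide the signal.* Let $g_v$ indicate that $v$ reports and is not clear, so that $T_Q=\sum_{v\in Q}(Y_v-g_v)$. Whenever $g_v=1$, at most $2K+1$ reports certify this: $Y_v$ and two equal tags. Every pivotal report belongs to such a certificate. Hence, for every profile,
$$\sum_y|\partial_y\mathbb E_ag_v|\le\sum_y\frac{\Pr_a(y\text{ pivotal},\ g_v=1)}{\min(a_y,1-a_y)}=O(K)\Pr\nolimits_a(g_v=1)=o(1),$$
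by (B.1) with $t=1$. Thus $\mathbb E_1g_v=\mathbb E_0g_v+o(q)$ uniformly in $v$. By symmetry, $\mathbb E_0g_v$ does not depend on $v$.

For the fluctuations we use Talagrand's inequality (Alon and Spencer, 2016, Theorem 7.7.1). Let $X$ be a function of independent coordinates. Suppose each coordinate changes $X$ by at most $\ell$, and every true inequality $X\ge b$ has a certificate of at most $m$ coordinates. Then
$$\Pr\big(|X-\operatorname{med}X|\ge y\ell\sqrt m\big)\le4e^{-y^2/4}.$$

One report changes at most $K$ tags, and so changes the bad status of at most $3K$ nodes. For $X=\sum_{v\in Q}g_v$, we may take $\ell=N^{o(1)}$ and $m=(2K+1)|Q|$. Apply Hoeffding's inequality to $\sum_{v\in Q}Y_v$ as well. With high probability, every $T_Q$ is within $N^{o(1)}\sqrt{|Q|}=o(q|Q|)$ of its mean.

The maximum of the $T_Q$ minus their average is therefore $o(q|Q|)$ under $P_0$. Under $P_1$ it is at least $(1-\alpha-o(1))q|Q|$. Thresholding at $q|Q|/4$ is reliable. ∎

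### B.2 Proof of Theorem 4

Here $L=\Theta(r^2)$. Let $u=q\sigma$, so that $\sum_vu_v=0$ and $|u|_2^2\le kq^2$.

**Part (a).** If $k\le L$, use (4.4). Otherwise $q^2L\le N^{-\delta}$. On any ball of radius $O(r)$, the $\chi^2$ divergence between two profiles is $O(q^2L)$. So Lemma 1 applies with $\kappa=\delta/2$ and $\mathcal C=\mathcal M$. Fix $a=\bar p+\tau u$. It suffices to show that $\|\sum_xu_x\partial_x\mu_a\|\to0$ uniformly in $\tau\in[0,1]$.

Partition the torus into rectangles $P$ with sides between $r$ and $2r$. Let $P^+$ be the $R$-neighborhood of $P$. Let $\mathcal T$ be the set of shifts of $\ell^\infty$ length greater than $2r+2R$. It omits $O(L)$ shifts.

For $z\in\mathcal T$, copy the profile on $P^+$ onto the disjoint set $P^++z$, and call the change $b=b^{P,z}$. Then $|b|_2^2=O(q^2L)=o(1)$. The sets $P^+$ have bounded overlap, so for every $z$,
$$\sum_P|b^{P,z}|_2^2=O(|u|_2^2).\tag{B.2}$$

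For each $x\in P$, apply Lemma 1 to $x$ and $x+z$ under the profile $a+b$, and expand using (4.1). Up to an error of norm $|P|N^{-4}$,
$$\sum_{x\in P}u_x(\partial_x\mu_a-\partial_{x+z}\mu_a)=\mathbb E_a\big(\eta_{P,z}[Z]\big),$$
where
$$\eta_{P,z}=\sum_{x\in P}u_x\Big(s_{x+z}\sum_{\emptyset\ne A\subseteq(P^++z)\setminus\{x+z\}}b_As_A\ -\ s_x\sum_{\emptyset\ne A\subseteq P^++z}b_As_A\Big).$$
A set of size $j$ occurs at most $j$ times in this expansion. By orthogonality, with $u_P$ the restriction of $u$ to $P$,
$$\mathbb E_a\eta_{P,z}^2\le2|u_P|_2^2\sum_{j\ge2}j(4/p)^j|b|_2^{2(j-1)}=O\big(|u_P|_2^2\,|b|_2^2\big).$$

The variables $\eta_{P,z}$ and $\eta_{P,z'}$ are orthogonal unless $P^++z$ meets $P^++z'$. For each $z$, this happens for $O(L)$ values of $z'$. With averages taken over $\mathcal T$,
$$\mathbb E_a\big(\operatorname{avg}_z\eta_{P,z}\big)^2=O(L/N)\,|u_P|_2^2\,\operatorname{avg}_z|b^{P,z}|_2^2 .$$
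Take square roots and sum over $P$, using Cauchy–Schwarz and (B.2). Writing $\bar u_y=\operatorname{avg}_zu_{y-z}$, we obtain
$$\Big\|\sum_x(u_x-\bar u_x)\partial_x\mu_a\Big\|=O\big(kq^2\sqrt{L/N}+N^{-3}\big).$$
The sum of all $N$ shifts of $u$ is zero, so $|\bar u|_2=O(L/N)|u|_2=O(\sqrt{\Lambda_L})$. Applying (4.2) to $\bar u$ completes the proof of (a).

**Part (b).** Suppose first that $q^2\min(k,L)\ge N^{\delta/4}$. Each node examines a square of area $\Theta(\min(k,L))$, small enough to fit in its ball and in the square contained in $S$. It sends $1$ if the fraction of reporting nodes there exceeds $\bar p+q/4$. By Hoeffding's inequality, with high probability no node does so under $P_0$ and some node does under $P_1$.

Otherwise $kq^2\sqrt{L/N}\ge N^\delta$, $q^2L<N^{\delta/4}$ and $L=o(k)$. Let $Q_v\subseteq B(v,r)$ be the translates of a square $Q$ of area $\Theta(L)$. Define
$$\Phi_v=\sum_{x\ne y\in Q_v}(Y_x-\bar p)(Y_y-\bar p),\qquad\Phi=\sum_v\Phi_v .$$
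Then $\mathbb E_0\Phi=0$. Since $\Omega(k)$ of the squares lie in $S$,
$$\mathbb E_1\Phi=\sum_v\Big(\sum_{x\in Q_v}u_x\Big)^2-|Q|\,|u|_2^2=\Omega(kq^2L^2).$$
The matrix of this quadratic form has $O(L)$ nonzero entries per row, each of size $O(L)$. Its squared Frobenius norm is $O(NL^3)$ and its operator norm is $O(L^2)$. In both scenarios,
$$\operatorname{Var}\Phi=O(NL^3+L^4kq^2)=o\big((kq^2L^2)^2\big).$$

By Hoeffding's inequality, with high probability $|\Phi_v|\le LN^{\delta/2}$ for all $v$. Node $v$ sends a random bit with mean $\frac12(1+\Phi_v/(LN^{\delta/2}))$, truncated to $[0,1]$. The sum of the bits estimates $\Phi$ with an error of order $LN^{(1+\delta)/2}=o(kq^2L^2)$ in probability. Thresholding this estimate is reliable.

**Part (c).** If $k\le LN^{\delta/2}$, the first test of part (b) works. Assume $k>LN^{\delta/2}$. We use local leader election and hashing. Independent parts of $U_v$ supply all random choices.

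Give the nodes continuous random priorities, and put $\rho=\lfloor r/\log^3N\rfloor$. A *leader* is a node with the highest priority within $\ell^\infty$ distance $\rho$. There are at most $N^{1+o(1)}/L$ leaders.

With probability at least $1/4$, the highest priority in a square of radius $2\rho$ lies in the concentric square of radius $\rho$, and so belongs to a leader. These events are independent for disjoint squares. Hence, with high probability, every node has a leader within distance $r/20$. Assign each node to the *cell* of its nearest such leader, breaking ties by priority.

Each leader forms a record containing:

- a random identifier of $\lceil3\log_2N\rceil$ bits;
- the size of its cell and the number of reports in it;
- the identifiers and displacements of all leaders within distance $r/5$.

Pad the records to a common length $\ell$, which is polylogarithmic in $N$. With high probability the identifiers are distinct.

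Each leader also draws one name from each of $t=\lceil4/\delta\rceil$ disjoint pools of size $\lceil N^{1+\delta/2}/L\rceil$. The $t\ell<\rho$ nodes immediately to its right send the record once under each name, as messages (name, position, bit). All other nodes send a blank. These messages can be computed within radius $r$, and the alphabet has size $N^{1+\delta/2+o(1)}/L\le D$.

All $t$ names of a given leader are shared with other leaders with probability at most $N^{-t\delta/2+o(1)}=o(1/N)$. An unshared name can be recognized because it occurs in exactly $\ell$ messages. So, with high probability, the referee recovers every record. The graph joining leaders at distance at most $r/5$ is connected, and the records determine all leader positions up to a common translation.

For each square $Q$ of side $\lfloor\sqrt{c_0k}/2\rfloor$, the referee computes the fraction of reporting nodes in the cells whose leaders lie in $Q$. Since $r=o(\sqrt k)$, each such union has $\Theta(k)$ nodes, and one of them lies inside $S$. The cells are independent of the reports. By Hoeffding's inequality and $kq^2\ge N^\delta$, testing whether any of these fractions exceeds $\bar p+q/4$ is reliable. ∎
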